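# Control of Energy Storage in Networks of Homes: Which Networks Guarantee Non-Simultaneous Charging and Discharging?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Garifi, Baker, Christensen and Touri proved that an optimally controlled home with curtailable solar never charges and discharges its energy storage system (ESS) at once, provided prices are nonnegative and ESS use carries some positive penalty. We determine which networks of such homes inherit this guarantee. It holds for all loads, prices and ESS placements if and only if the sending end of a congested line never draws net power from the part of the network that the line feeds. The criterion covers DC power flow and lossy AC power flow with equal voltage magnitudes, and without export limits it reduces to a shortest-path computation. For DC networks that fail it, we find the penalty needed under a price cap. The threshold is sharp for one ESS. A second ESS can multiply it by $1/(1-\eta)$, where $\eta$ is the roundtrip efficiency, and no number of units can multiply it by more. Finally, the guarantee for all placements is decidable in polynomial time under DC power flow, whereas the guarantee for one prescribed ESS location is coNP-hard.

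**Index Terms**—energy storage systems, home energy management systems, optimal power flow, exact relaxation

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\alpha,\beta$ | Penalties on charging and discharging |
| $c,\ C$ | Purchase price and price cap |
| $E$ | ESS state of charge (SOC) |
| $\eta_c,\eta_d$ | Conversion factors, $0<\eta_c<1<\eta_d$ |
| $\eta,\ \rho$ | Roundtrip efficiency $\eta_c/\eta_d$ and its reciprocal |
| $\pi,\ \Lambda$ | $\alpha+\eta\beta$ and $\pi/(1-\eta)$ |
| $P_{\rm ch},P_{\rm dis}$ | Charging and discharging power |
| $P_{\rm grid},P_L$ | Purchased power and load |
| $P_{\rm sol},P_{\rm pv}$ | Available and used solar power |
| $\theta_i,\ p_i$ | Voltage angle and net injection at bus $i$ |

## I. Introduction

The usual linear model of a lossy ESS has separate variables for charging and discharging. An optimizer can make both positive and so destroy energy, which a battery cannot do on command. Garifi et al. [1] showed that this does not happen in a single home, even one that cannot export. Any positive penalty suffices, because unwanted power can be refused at its source.

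When homes share a meshed network, turning down a source changes the flow on every line. Consumption at one bus may then relieve congestion elsewhere, and destroying energy can pay even though every price is positive. This raises two questions. *On which networks does the guarantee of [1] survive? On the others, how large must the penalty be?* We answer both using network data alone, without knowledge of the optimal schedule or its nodal prices.

Section II reviews existing conditions, and Section III states the model. Section IV contains the results and their proofs. Section V applies them to specific networks, and Section VI concludes.

## II. Commonly Used Exactness Conditions

For networks, the standard approach derives a condition on nodal prices from the Karush-Kuhn-Tucker (KKT) conditions [2]–[5]. In our notation, Condition C2 of Wang et al. [5], which subsumes several earlier conditions, requires the price at each ESS to exceed $-\Lambda$. These prices are outputs of the optimization, so the condition must be checked afterwards or forecast. Lin et al. [6] give an a priori condition, but it requires a battery too large to fill during the horizon.

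More is known for one ESS without a network. Al Taha and Bitar [7] give a convex reformulation, and Prat et al. [8] give a priori conditions that allow negative prices. Liu et al. [9] give a necessary and sufficient condition in terms of an optimal relaxed trajectory, and leave networks to future work.

Two results on networks without storage are closest to ours. Lavaei, Tse and Zhang [10] proved that nodal prices are nonnegative on trees with fixed voltage magnitudes and suitable angle limits. On a loop they can be negative [11]. Klimm et al. [12] used forbidden minors to characterize the topologies on which reducing point-to-point demands cannot increase the largest potential difference. Our question depends on the actual impedances and ratings as well as the topology.

The contributions of this paper are as follows.

- We give a necessary and sufficient condition on the network for the guarantee to hold for all data, together with efficient tests (Propositions 1–3). We know of no earlier such characterization.
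- We give a priori penalties for every DC network under a price cap, and determine the worst-case effect of having several ESS units (Propositions 4 and 5).
- We show that prescribing the ESS location makes the question coNP-hard (Proposition 6).

## III. Problem Formulation

The network is a connected simple graph $G$ on a set $V$ of buses. For adjacent buses $i\sim j$, the power leaving $i$ towards $j$ is $\varphi_{ij}(\theta_i-\theta_j)$. The line rating is expressed as $\theta_i-\theta_j\le a_{ij}$, where $0<a_{ij}<\infty$, and may depend on the direction. Each $\varphi_{ij}$ is continuous and strictly increasing on $[-a_{ji},a_{ij}]$, with $\varphi_{ij}(0)=0$. Two examples are:

- *DC power flow:* $\varphi_{ij}(\delta)=b_{ij}\delta$, with $b_{ij}=b_{ji}>0$.
- *AC power flow at unit voltage magnitudes:* $\varphi_{ij}(\delta)=b_{ij}\sin\delta+g_{ij}(1-\cos\delta)$, with angle limits below $\arctan(b_{ij}/g_{ij})$ as in [10].

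Bus $i$ has an export limit $\bar p_i\in[0,\infty]$. The injections and admissible angles are

$$p_i(\theta)=\sum_{j\sim i}\varphi_{ij}(\theta_i-\theta_j),\qquad \Theta=\{\theta:\ \theta_i-\theta_j\le a_{ij}\ \ \forall i\sim j,\ \ p(\theta)\le\bar p\}.$$

We identify angle vectors that differ by a constant, so $\Theta$ is compact and contains $0$. Bus $i$ *exports* if $p_i>0$. Line $k\to l$ is *congested* if $\theta_k-\theta_l=a_{kl}$.

Each bus carries the home model of [1], with unit time steps. Purchased power may come from a substation or a backup generator. Omitting the bus index $i$ and time index $t\in\{1,\dots,N\}$ where possible, the problem is

$$(\mathcal P)\qquad \min\ \sum_{i,t}\big(cP_{\rm grid}+\alpha P_{\rm ch}+\beta P_{\rm dis}\big)$$

subject to

$$0\le P_{\rm grid}\le\bar P_{\rm grid},\quad 0\le P_{\rm pv}\le P_{\rm sol},\quad 0\le P_{\rm ch}\le\bar P_{\rm ch},\quad 0\le P_{\rm dis}\le\bar P_{\rm dis},\tag{1}$$

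$$E^{(t+1)}=E^{(t)}+\eta_cP_{\rm ch}-\eta_dP_{\rm dis},\qquad E_{\min}\le E^{(t+1)}\le E_{\max},\tag{2}$$

$$p_i(\theta^{(t)})=P_{\rm grid}+P_{\rm pv}+P_{\rm dis}-P_{\rm ch}-P_L,\qquad\theta^{(t)}\in\Theta.\tag{3}$$

The network, efficiencies and penalties are fixed, with $\alpha,\beta\ge0$ and $\alpha+\beta>0$. An *instance* specifies everything else: the horizon, the profiles $c,P_L,P_{\rm sol}\ge0$ and $\bar P_{\rm grid}\in[0,\infty]$, and each ESS with an initial SOC within its limits. A bus without an ESS has $\bar P_{\rm ch}=\bar P_{\rm dis}=0$.

A feasible point is *simultaneous* if $P_{\rm ch}P_{\rm dis}>0$ at some bus and time. For example,

$$P_{\rm ch}=\frac{\rho\varepsilon}{\rho-1},\qquad P_{\rm dis}=\frac{\varepsilon}{\rho-1}\tag{4}$$

consumes power $\varepsilon$, leaves the SOC unchanged, and costs $\Lambda\varepsilon$. We call this *burning* $\varepsilon$.

## IV. ESS Model Behavior

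### A. KKT Conditions

Under DC power flow, $(\mathcal P)$ is a linear program. Attach the nodal price $\lambda$ to the balance in (3) and the multiplier $\omega/\eta_c$ to the equality in (2), with $\omega^{(N+1)}=0$. The variables have the following coefficients in the Lagrangian:

$$\begin{gathered}P_{\rm grid}:\ c-\lambda,\qquad P_{\rm pv}:\ -\lambda,\qquad E^{(t+1)}:\ (\omega^{(t)}-\omega^{(t+1)})/\eta_c,\\ P_{\rm ch}:\ \alpha+\lambda-\omega,\qquad P_{\rm dis}:\ \beta-\lambda+\rho\omega.\end{gathered}\tag{5}$$

A feasible point is optimal if and only if there are multipliers such that:

- **(K1)** Each variable with a positive coefficient is at its lower bound, and each with a negative coefficient is at its upper bound.
- **(K2)** Each $\theta^{(t)}$ minimizes $\lambda^{(t)}\cdot p(\theta)$ over $\Theta$.

Multipliers that certify one optimal solution certify all of them. If both ESS powers are positive, (K1) gives $\omega\ge\alpha+\lambda$ and $\lambda\ge\beta+\rho\omega$. This yields the known implication [5]

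$$P_{\rm ch}P_{\rm dis}>0\quad\Longrightarrow\quad\lambda\le-\Lambda.\tag{6}$$

### B. Network Guarantees

We return to general flow laws. Call each connected component $H$ of $G-k$ a *sector* of bus $k$. The net power that $k$ sends into $H$ is

$$q_k^H(\theta)=\sum_{j\in H,\ j\sim k}\varphi_{kj}(\theta_k-\theta_j),$$

so $p_k=\sum_Hq_k^H$. Our criterion is the following *sending-end condition*.

> **(S)** Whenever $\theta\in\Theta$ congests a line $k\to l$, the sector $H$ of $k$ containing $l$ satisfies $q_k^H(\theta)\ge0$.

On a 2-connected network, (S) says that the sending end of a congested line is never a net consumer. We first show that under (S), any reduction in consumption can be matched by turning sources down.

**Lemma 1.** *Assume (S). If $\tilde\theta\in\Theta$ and $u\ge p(\tilde\theta)$, then some $\theta\in\Theta$ satisfies $\min(u_i,0)\le p_i(\theta)\le u_i$ for all $i$.*

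*Proof.* The *blocks* of $G$ are its bridges and its maximal 2-connected subgraphs. Let $\theta$ minimize

$$\Psi(\theta)=\sum_{\text{blocks }B}\ \sum_{i\in B}\Big(\max_{j\in B}\theta_j-\theta_i\Big)$$

over the nonempty compact set $\{\theta\in\Theta:p(\theta)\le u\}$. Suppose $p_k(\theta)<\min(u_k,0)$ for some $k$. Then $q_k^H(\theta)<0$ for some sector $H$. By (S), no line from $k$ into $H$ is congested.

Lower every angle in $H$ by a small $\varepsilon>0$. Only the lines between $k$ and $H$ change, and they remain within their limits. The injection at $k$ stays below $\min(u_k,0)$, and no other injection rises. The new point therefore lies in the same compact set.

All lines from $k$ into $H$ belong to one block $B$, and $B-k\subseteq H$. Every other block lies inside $H$ or is disjoint from it, so its contribution to $\Psi$ is unchanged. Since $q_k^H<0$, some bus of $B$ has a larger angle than $k$. Hence the maximum over $B$ falls by $\varepsilon$. The term of $k$ falls by $\varepsilon$, and the other terms of $B$ are unchanged. This contradicts minimality. ∎

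The next proof combines Lemma 1 with the exchange used in [1], which cancels opposing ESS powers and offsets the retained energy by charging less later.

**Proposition 1.** *Assume (S). In every instance, any feasible point can be replaced by a non-simultaneous feasible point whose cost is lower by at least $(\alpha+\beta)\sum_{i,t}\min(P_{\rm ch},P_{\rm dis})$. In particular, every optimal solution is non-simultaneous.*

*Proof.* Mark the given point with tildes and the new one with hats. We proceed forward in time from the common initial SOC, maintaining $\tilde E^{(t)}\le\hat E^{(t)}\le E_{\max}$. At each bus let $x=\tilde P_{\rm ch}-\tilde P_{\rm dis}$ and $x^\pm=\max(\pm x,0)$, and set

$$\hat P_{\rm ch}=\min\Big(x^+,\frac{E_{\max}-\hat E^{(t)}}{\eta_c}\Big),\qquad A=\tilde P_{\rm grid}+\tilde P_{\rm pv}+x^-,\qquad u=A-\hat P_{\rm ch}-P_L.$$

By (3), $u\ge p(\tilde\theta^{(t)})$. Lemma 1 gives $\hat\theta^{(t)}\in\Theta$ such that, at every bus,

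$$0\le p_i(\hat\theta^{(t)})+\hat P_{\rm ch}+P_L\le A.$$

Write the middle expression as $\chi A$ with $\chi\in[0,1]$, and put

$$(\hat P_{\rm grid},\hat P_{\rm pv},\hat P_{\rm dis})=\chi\,(\tilde P_{\rm grid},\tilde P_{\rm pv},x^-).$$

Then (1) and (3) hold, $\hat P_{\rm ch}\hat P_{\rm dis}=0$, and $\hat E^{(t+1)}\le E_{\max}$.

If $\hat P_{\rm ch}<x^+$, then $\hat E^{(t+1)}=E_{\max}\ge\tilde E^{(t+1)}$. Otherwise the new SOC increment is at least

$$\eta_cx^+-\eta_dx^-\ge\eta_c\tilde P_{\rm ch}-\eta_d\tilde P_{\rm dis}.$$

In both cases the induction continues and (2) holds. Purchases have not increased, and each ESS power has fallen by at least $\min(\tilde P_{\rm ch},\tilde P_{\rm dis})$. ∎

*Remark 1.* The one-bus case recovers Proposition 1 of [1]. The proof also allows bus-dependent efficiencies and penalties, and any nondecreasing purchase costs. It uses no future information, so it applies node by node to multistage stochastic problems on finite scenario trees.

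Next, we show that (S) is necessary.

**Proposition 2.** *Suppose (S) fails. There is a bus $k$ such that, for any penalties and any ESS at $k$ with positive power limits, some feasible instance with $N=1$ and no other ESS has only simultaneous feasible points. If unlimited purchases at a sufficiently high price are allowed at every bus, all optimal solutions remain simultaneous.*

*Proof.* Take $\theta\in\Theta$ with $k\to l$ congested and $q_k^H(\theta)<0$, where $l\in H$. Reset all angles outside $H$ to $\theta_k$. Then $\theta\in\Theta$, $p_k(\theta)<0$, and injections vanish outside $H\cup\{k\}$.

Forbid purchases. Give each bus $i\ne k$ solar power $p_i(\theta)^+$ and load $p_i(\theta)^-$. Give $k$ no solar, a full ESS, and load $|p_k(\theta)|-\varepsilon$. For small $\varepsilon>0$, the angles $\theta$ are feasible with the ESS burning $\varepsilon$.

Suppose a non-simultaneous feasible point has angles $\theta'$. Its full ESS cannot charge, so

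$$p_k(\theta')\ge p_k(\theta)+\varepsilon,\qquad p_i(\theta')\le p_i(\theta)\quad(i\ne k).\tag{7}$$

We apply the classical maximum principle argument to $\delta=\theta'-\theta$. If $i\ne k$ maximizes $\delta$, every term of $p_i(\theta')$ is at least the corresponding term of $p_i(\theta)$. By (7) and strict monotonicity, all neighbors of $i$ also maximize $\delta$. By connectivity, $k$ is a maximizer. The limit on $k\to l$ gives $\delta_l\ge\delta_k$, so $l$, and then every bus of $H$, is a maximizer. Hence $q_k^H(\theta')=q_k^H(\theta)$.

In any other sector $H'$, all injections are zero. The same argument, applied to the maximum and minimum of $\theta'$ on $H'\cup\{k\}$, shows that $\theta'$ is constant there. Thus $p_k(\theta')=p_k(\theta)$, contradicting (7).

Now allow purchases at a common price $c$. The non-simultaneous feasible points form a compact set on which total purchases are positive, hence at least some $\gamma>0$. When $c\gamma>\Lambda\varepsilon$, none of these points is optimal. ∎

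**Proposition 3.** *Under DC power flow, (S) can be decided with two linear programs per line. For any flow law without export limits, let $d(j,l)$ be the shortest-path distance from $j$ to $l$ with arc lengths $a_{ij}$. Then (S) holds if and only if every line $k\to l$ with $d(k,l)=a_{kl}$ satisfies*

$$\sum_{j\in H,\ j\sim k}\varphi_{kj}\big(a_{kl}-d(j,l)\big)\ge0,\tag{8}$$

*where $H$ is the sector of $k$ containing $l$.*

*Proof.* In the DC case, minimize the linear function $q_k^H$ over the face of $\Theta$ on which $k\to l$ is congested.

For the second claim, normalize $\theta_l=0$. Summing line limits along paths gives $\theta_j\le d(j,l)$ for all $\theta\in\Theta$. So $k\to l$ cannot be congested when $d(k,l)<a_{kl}$. When it is congested, monotonicity bounds $q_k^H$ below by the sum in (8). The bound is attained at $\theta_j=d(j,l)$, which lies in $\Theta$ by the triangle inequality. ∎

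The same condition determines when congestion can force negative prices.

**Corollary 1.** *Under DC power flow, every feasible instance admits nonnegative nodal prices if and only if (S) holds.*

*Proof.* The proof of Proposition 1 uses only the inequality "$\le$" in the balance (3). Under (S), relaxing the balance to that inequality therefore preserves the optimal value. The relaxed problem has multipliers $\lambda\ge0$, and these certify the optimal solutions of $(\mathcal P)$. If (S) fails, Proposition 2 and (6) force $\lambda_k\le-\Lambda<0$. ∎

### C. Penalty Guarantees

Proposition 2 shows that a fixed penalty can help only if prices are bounded. In this subsection we assume DC power flow, unlimited purchases at every bus as in [1], and prices in $[0,C]$ with $C>0$. ESS units may be placed only in a given set $K\subseteq V$.

Call $(\theta,v)$ a *supported pair* if $v\ge0$ and $\theta$ maximizes $v\cdot p$ over $\Theta$. Here $v$ represents the discount $C-\lambda$. Let $\sigma_K$ be the least $\sigma\ge0$ such that

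$$v_k\le(1+\sigma)\max\{v_i:\ p_i(\theta)>0\}\tag{9}$$

for every supported pair and every $k\in K$ with $p_k(\theta)<0$.

This constant depends only on the network and $K$. To see that it is finite, note that the vectors $v$ supported at $\theta$ depend only on the active constraints. It therefore suffices to consider one $\theta$ for each of the finitely many combinations of active set and injection signs. For each, $v\cdot p(\theta)\ge v\cdot p(0)=0$ gives $v_k|p_k|\le\sum_iv_ip_i^+$, which yields a finite constant in (9).

**Proposition 4.** *Let $\sigma=\sigma_K$.*

1. *If $\pi\ge\sigma C$, every optimal solution of every instance is non-simultaneous.*
2. *For instances with one ESS, $\pi>(1-\eta)\sigma C$ suffices.*
3. *If $\pi<(1-\eta)\sigma C$, some instance with one ESS and $N=1$ has only simultaneous optimal solutions.*

*Proof.* Fix an optimal solution and its multipliers. By (K1), $\lambda\le C$ everywhere, and $\lambda\ge0$ wherever $P_{\rm grid}+P_{\rm pv}>0$. Since $\sum_ip_i=0$, (K2) makes each $(\theta^{(t)},C-\lambda^{(t)})$ a supported pair.

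Say that an ESS *absorbs* if $P_{\rm ch}>P_{\rm dis}$, and *releases* if $P_{\rm dis}\ge P_{\rm ch}$ and $P_{\rm dis}>0$. An ESS with both powers positive does one or the other. We use two facts.

*(i) If $\lambda\ge0$ at every ESS releasing at time $t$, then $\lambda\ge-\sigma C$ at every ESS absorbing at time $t$.*

Let the ESS at $k$ absorb. If $p_k\ge0$, bus $k$ uses purchased or solar power, so $\lambda_k\ge0$. Suppose $p_k<0$. Every exporting bus uses purchased power, solar power, or a releasing ESS, so its price is nonnegative. Then (9) gives $C-\lambda_k\le(1+\sigma)C$.

*(ii) If an ESS releases at time $t$, and its price is at least $-\sigma C$ whenever it absorbs later, then $\lambda^{(t)}\ge\min\{\beta,\rho(\pi-\sigma C)\}$.*

Its SOC falls strictly at time $t$ and cannot rise before its next absorbing time $t'$. It is not full in between, so (K1) gives $\omega^{(t)}\ge\omega^{(t')}\ge\alpha-\sigma C$. If there is no such $t'$, then $\omega^{(t)}\ge\omega^{(N+1)}=0$. The claim follows from $\lambda^{(t)}\ge\beta+\rho\omega^{(t)}$.

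If $\pi\ge\sigma C$, backward induction using (ii) and then (i) gives $\lambda\ge0$ at all releases and $\lambda\ge-\sigma C$ at all absorptions. Since $\Lambda>\pi\ge\sigma C$, (6) proves Part 1.

In Part 2 we have $\sigma C<\Lambda$. When the only ESS absorbs, the hypothesis of (i) is vacuous, so $\lambda\ge-\sigma C>-\Lambda$. When it releases, (ii) gives $\lambda>\rho(\pi-\Lambda)=-\Lambda$. Again (6) applies.

In Part 3 we have $\Lambda<\sigma C$. By the definition of $\sigma$ and scaling, there are a supported pair and $k\in K$ with $p_k(\theta)<0$ such that the maximum in (9) is $C$ and $v_k>C+\Lambda$. Put $\lambda=C-v$, so $\lambda_k<-\Lambda$.

Provide no solar. Give each exporting bus the price $\lambda_i\in[0,C]$ and no load. Give the other buses price $C$ and load $|p_i(\theta)|$. Then reduce the load at $k$ by a small $\varepsilon$ and place a full ESS there. Using $\theta$ and burning $\varepsilon$ costs $Z+\Lambda\varepsilon$, where $Z=\sum_i\lambda_ip_i(\theta)^+$.

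A non-simultaneous point with angles $\theta'$ has $P_{\rm ch}=0$. Since $c_i\ge\lambda_i$, its cost is at least

$$\lambda\cdot P_{\rm grid}=\lambda\cdot\big(p(\theta')+P_L\big)-\lambda_kP_{\rm dis}\ \ge\ \lambda\cdot\big(p(\theta)+P_L\big)=Z-\lambda_k\varepsilon>Z+\Lambda\varepsilon.$$

It is therefore suboptimal. ∎

The thresholds in Parts 1 and 2 differ by the factor $1/(1-\eta)$. Next, we show that two ESS units can require this entire factor. Each discharges at a negative price to make room for a later reward, and congestion turns that price into a still lower one for the other.

**Proposition 5.** *Consider the ring $1$–$2$–$3$–$4$–$1$ with reactance $2$ on line $34$ and $1$ elsewhere. Lines $23$ and $14$ have rating $1$, and the others have rating $10$, in both directions. Let $\bar p=(\infty,\infty,0,0)$ and $K=\{1,2\}$. Then $\sigma_K=1/3$. Whenever $\pi<\sigma_KC$, some instance with two ESS units has only simultaneous optimal solutions.*

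*Proof.* Write $f_{ij}$ for the flow from $i$ to $j$. The loop law is $f_{12}+f_{23}=f_{14}+2f_{43}$, and

$$5f_{23}=3p_1+4p_2+2p_4,\qquad 5f_{14}=2p_1+p_2-2p_4.\tag{10}$$

The export limits and unit ratings give $|f_{43}|\le1$, hence $|f_{12}|\le4$. Only lines $23$ and $14$ can congest.

*The constant.* By the symmetry $1\leftrightarrow2$, $3\leftrightarrow4$, it suffices to consider supported pairs with $p_2<0$. Bus $1$ is then the only exporter, so it has the highest angle and $f_{14}\ge0$.

- If $f_{23}<1$, the injection direction $(-1,1,0,0)$ is feasible, so $v_2\le v_1$.
- If $f_{23}=1$, then $f_{12}>1$, $f_{43}>0$ and $p_3<0$. The direction $(-4,3,1,0)$ is feasible, so $3v_2\le4v_1$.

Thus $\sigma_K\le1/3$. For $0<y\le1$, the injection

$$p[y]=\Big(\frac{5+4y}{3},\,-y,\,-\frac{5+y}{3},\,0\Big)$$

has $f_{23}=1$ and $f_{14}=(2+y)/3$. It is supported by $v=(3,4,0,2)$, so $\sigma_K=1/3$.

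*The prices.* Define

$$w_1=0,\qquad z_j=\frac{C+4w_j}{3},\qquad w_{j+1}=\rho(z_j-\pi).\tag{11}$$

Since $\pi<C/3$, we have $w_2>w_1$. Successive differences grow by the factor $4\rho/3$, so both sequences increase without bound. Let $J$ be the first index with $z_J>\Lambda$. Since $\rho(\Lambda-\pi)=\Lambda$,

$$w_J\le\Lambda<(C+4w_J)/3.\tag{12}$$

Now redefine $z_J=\Lambda$, so that $\pi<z_1\le\dots\le z_J$.

*The instance and a schedule.* Time is divided into phases $J,J-1,\dots,1$, in that order. Phase $j$ has $N_j$ periods. Set $N_J=y_J=1$, and recursively choose integers $N_j$ and numbers $y_j\in(0,1]$ with

$$N_jy_j=\rho N_{j+1}(5+4y_{j+1})/3.\tag{13}$$

In phases $J,J-2,\dots$, bus $1$ is the *source*, bus $2$ is the *sink*, bus $3$ has load $3$, and the injections are $p[y_j]$. The remaining phases are mirror images. There are no other loads, all purchase prices are $C$, and the loaded bus purchases its shortfall. The only solar is $3$ units at the source in phase $1$.

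Both ESS units start full and are large enough for the following schedule. The source uses solar in phase $1$ and discharges its ESS in every other phase. The sink burns one unit in phase $J$ and charges at rate $y_j$ in each phase $j<J$. By (13), the sink is full at the end of every phase.

*Optimality.* In phase $j$, let $\lambda$ be $-w_j$ at the source, $-z_j$ at the sink, and $C$ at the loaded bus. Give the sink of phase $j$ the value $\omega=\alpha-z_j$ during that phase and the preceding one, if any. Give the source $\omega=0$ during phase $1$, and put $\omega=0$ at buses $3$ and $4$. The coefficients (5) of $(P_{\rm ch},P_{\rm dis})$ are:

- $\big(0,\ (\rho-1)(\Lambda-z_j)\big)$ at the sink in phase $j$;
- $\big((\rho-1)(\Lambda-z_j),\ 0\big)$ at the source in phase $j+1$;
- $(\alpha,\beta)$ at the source in phase $1$.

All are nonnegative, and they vanish wherever the power is positive. Each $\omega$ changes only upward, and only when its ESS is full.

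To set the price at the fourth bus, take, up to mirror image,

$$C-\lambda=\mu\,(3,4,0,2)+\nu\,(2,1,0,-2),$$

where $3\mu+2\nu=C+w_j$ and $4\mu+\nu=C+z_j$. For $j<J$, (11) gives $\mu>\nu=0$. For $j=J$, (12) gives $\mu\ge\nu>0$. Thus $\lambda\le C$, and (K1) holds for all variables. By (10), $(C-\lambda)\cdot p=5\mu f_{23}+5\nu f_{14}$. The schedule maximizes this expression, so (K2) holds.

These multipliers certify every optimal solution, so each has $f_{23}=f_{14}=1$ in the first period. Bus $4$ has no load in that period and cannot export, so $p_4=0$. Then (10) gives $p_2=-1$. Bus $2$ has no load and a full ESS, which must therefore charge and discharge at once. ∎

By Proposition 4, every positive penalty works for an ESS at a given bus $k$ exactly when $\sigma_{\{k\}}=0$. Unlike (S), this property is hard to decide. The idea of detecting independent sets through nonnegative weights comes from Motzkin and Straus [13]. The circuit description of prices used below is standard [14].

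**Proposition 6.** *For DC networks with rational data, export limits and direction-dependent ratings, deciding whether $\sigma_{\{k\}}=0$ is coNP-hard.*

*Proof.* Let $\Gamma$ be a graph on $\{1,\dots,m\}$ and let $2\le h\le m$. We construct a network with $\sigma_{\{k\}}>0$ if and only if $\Gamma$ has an independent set of size $h$. Put

$$M=4mh,\qquad W=mM,\qquad F_e=(4M+1)^e,\qquad b=WF_m.$$

The buses are a hub $0$, the bus $k$, sources $s_1,\dots,s_m$, and relays $r_1,\dots,r_m$. The susceptances are:

- $b$ on each line $r_e0$, and $1$ on each line $kr_e$;
- $h-\frac12$ on each line $s_jr_j$;
- $M$ on $s_jr_e$ for each edge $je$ of $\Gamma$ with $j<e$.

Join $k$ and each source to the hub so that each has total susceptance $W$. At a relay, the lines other than the hub line have total susceptance at most $W$.

Source $s_j$ has export limit $2WF_j$, and all other export limits are zero. The direction $r_e\to0$ has rating $F_e$. All other ratings exceed the sum of the export limits, so they never bind, since DC flows are acyclic. The construction has polynomial size. Normalize $\theta_0=0$.

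*If $r_e\to0$ is congested, then $s_e$ exports.* Every relay angle is at most $1/W$. Hence $\theta_k\le1/W$ and $\theta_{s_j}\le2F_j+1/W$, and a source that does not export has angle at most $1/W$. If $s_e$ did not export, then $p_{r_e}\le0$ and $\theta_{r_e}>0$ would give

$$F_e\le1+2M\sum_{j<e}F_j<1+F_e/2,$$

which is impossible.

*Suppose $\sigma_{\{k\}}>0$.* Take a supported pair with $p_k<0$ and $v_k>v_i$ at every exporter $i$. Write $p(\theta)=L\theta$, where $L$ is the weighted Laplacian. By linear programming duality, $v=\psi+\xi+\text{const}$ with $\psi_0=0$, where:

- $\xi\ge0$ vanishes at buses below their export limits, including $k$;
- away from the hub, $L\psi$ is nonnegative and vanishes except at congested relays.

Thus $\psi_k>\psi_i$ at every exporter, and $\psi\ge0$ by the maximum principle. Let $T=\sum_e\psi_{r_e}=W\psi_k>0$. All values of $\psi$ are at most $T$, so an uncongested relay has $\psi_{r_e}\le WT/b<T/M$.

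Let $I=\{e:\psi_{r_e}\ge T/M\}$. For $j\in I$, the relay $r_j$ is congested, so $s_j$ exports. Therefore

$$T>W\psi_{s_j}=\big(h-\tfrac12\big)\psi_{r_j}+M\sum_{e>j,\ je\in\Gamma}\psi_{r_e}.$$

It follows that $I$ is independent and that $\psi_{r_j}<T/(h-\frac12)$ on $I$. Summing over all relays gives $1\le|I|/(h-\frac12)+m/M$. Hence $|I|\ge(h-\frac12)(1-\frac1{4h})>h-1$.

*Conversely, suppose $I$ is independent and $|I|=h$.* Set $\theta_{r_e}=F_e/b$ and $\theta_{s_e}=2F_e$ for $e\in I$, and set all other angles to zero. For $e\in I$ we have $p_{r_e}\le2F_e-3F_e<0$ and $p_{s_e}\le2WF_e$. Buses with zero angle do not export, and $p_k<0$. Thus $\theta\in\Theta$.

Let $v$ equal $1$ on the relays indexed by $I$ and $0$ at the hub, with $Lv=0$ elsewhere. Then $0\le v\le1$, so $Lv\ge0$ on those relays. The identity $v\cdot p(\theta')=\sum_{e\in I}(Lv)_{r_e}\theta'_{r_e}$ shows that $(\theta,v)$ is supported. The other relays have $v\le W/b=1/F_m$. For every $j\in I$, therefore,

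$$Wv_{s_j}\le h-\tfrac12+W/F_m<h\le Wv_k.$$

Hence $\sigma_{\{k\}}>0$. ∎

Table I collects the guarantees.

**Table I. Summary of results**

| Setting | ESS units | Penalty | Optimal behavior |
|---|---|---|---|
| (S) holds | Any | $\pi>0$ | Non-simultaneous |
| (S) fails, no price cap | One | Any | Can be simultaneous |
| DC, price cap | One in $K$ | $\pi>(1-\eta)\sigma_KC$ | Non-simultaneous |
| DC, price cap | One in $K$ | $\pi<(1-\eta)\sigma_KC$ | Can be simultaneous |
| DC, price cap | Any in $K$ | $\pi\ge\sigma_KC$ | Non-simultaneous |
| Ring of Proposition 5 | Two | $\pi<\sigma_KC$ | Can be simultaneous |

## V. Examples: ESS Operation

### A. Trees and Rings

A bridge always satisfies (S), so every radial network has the guarantee. A ring whose lines share one sending-end power rating $F$ also satisfies (S), whatever its impedances, under either flow law of Section III. A bus that sends $F$ on one line can receive at most $F$ on the other. The guarantee therefore holds on every network whose blocks are bridges or uniformly rated rings.

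Unequal ratings need not destroy it. Consider a DC triangle with equal reactances, no export limits, and symmetric ratings $F_1\le F_2\le F_3$. Test (8) reduces to $\min(F_3,F_1+F_2)\le2F_1$. The guarantee holds exactly when $F_3\le2F_1$ or $F_1=F_2$.

### B. Networks of Identical Lines

**Corollary 2.** *A DC network with equal reactances, equal symmetric ratings and no export limits satisfies (S) if and only if every block is a ring or a complete graph minus a possibly empty matching.*

*Proof.* Up to a common factor, a neighbor $j$ contributes $1$ to (8) if $j=l$, contributes $0$ if $j\sim l$, and contributes $-1$ otherwise. So (S) says that within each block, for all $k\sim l$, at most one neighbor of $k$ other than $l$ is nonadjacent to $l$. The listed graphs have this property.

Conversely, work in one block and let $k$ have maximum degree $D$. If $D\le2$, the block is a ring or is complete. If $D\ge3$, the neighbors of $k$ induce a complete graph minus a matching, which is connected. If they and $k$ exhaust the block, we are done.

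Otherwise take a bus $x$ at distance two from $k$. For any common neighbor $l$ of $k$ and $x$, the property for $l\sim x$ makes $x$ adjacent to all neighbors of $l$ other than $k$ and $x$. By connectivity, $x$ is adjacent to every neighbor of $k$. Now $k$, $x$ and these neighbors each have $D$ neighbors among themselves. They form the whole block, and each misses exactly one other bus. ∎

For example, a square of identical lines has the guarantee, while two squares sharing a line do not.

### C. Size of the Penalty

Take the ring of Proposition 5 with the efficiency and peak price used in [1], namely $\eta=0.9025$ and $C=18$ cents/kWh. With one ESS, any $\pi>0.585$ cents/kWh suffices. With two, the guarantee holds exactly when $\pi\ge6$ cents/kWh.

At $\pi=3$ cents/kWh, about five times the single-ESS threshold, recursion (11) gives $J=5$. Reading backward in time, the sink prices are approximately $-6.0$, $-10.4$, $-17.0$, $-26.7$ and $-30.8$ cents/kWh. Every optimal schedule burns energy in the first period, although the purchase price is positive and constant throughout.

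## VI. Conclusion

The single-home guarantee of [1] extends to a network exactly when the sending-end condition holds. Under DC power flow, the same condition characterizes the networks that always admit nonnegative nodal prices. When it fails, a price cap and the constant $\sigma_K$ give an a priori penalty. A penalty calibrated for one ESS can be too small by a factor of about ten once a second is installed.

The analysis assumes curtailable generation, no ramp limits and no terminal equality on the SOC, and its AC part assumes equal fixed voltage magnitudes. Future work could address variable voltages and reactive power. The exact multi-ESS threshold of a given network also remains open: it lies between $(1-\eta)\sigma_KC$ and $\sigma_KC$, and both ends can occur.
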